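# SGPNP: A Stratified Gradient Projection Newton Pursuit Method with Quadratic Convergence under Bregman Gradient Dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bregman gradient projection Newton pursuit method (BGPNP) of Chen, Han, Lv and Yao converges quadratically when the kernel is strongly convex and the objective is Legendre strongly convex. We remove both assumptions by taking the Newton step on a stratum determined by the kernel. The resulting method, SGPNP, uses one restricted Hessian per iteration and converges Q-quadratically under a local Bregman gradient dominance condition. The limit may be nonisolated or have deficient support, and the Hessian there may be singular or infinite. The kernels covered include all real-analytic Legendre functions and the $\ell_p^p$ kernels with $p>1$. The objective needs a Lipschitz Hessian only along one stratum. For BGPNP itself we prove linear convergence without convexity or full support, which answers a question of its authors. Finally, an oracle lower bound shows that some regularity of the kernel is necessary for superlinear convergence.

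## 1. Introduction

Compressed sensing, feature selection and portfolio design all look for good solutions with few nonzero entries. Their common model is

$$\min_x f(x)\quad\text{s.t.}\quad \|x\|_0\le s. \tag{1}$$

Hard-thresholding methods [4] treat the constraint directly and have cheap iterations, but are generally no faster than linear.

Second-order information improves the local rate. Zhou, Xiu and Qi [24] and Zhou [23] proved quadratic convergence of Newton pursuit under restricted strong convexity. Wu, Pan and Yang [19] obtained superlinear convergence for $\ell_q$-regularized problems under a local error bound. For smooth unconstrained problems, an error bound, or equivalently the Polyak–Łojasiewicz (PL) inequality, gives quadratic convergence to nonisolated minimizers [18, 21]. All these conditions are Euclidean.

Bauschke, Bolte and Teboulle [6] replaced Lipschitz continuity of the gradient by smoothness relative to a kernel $h$. Linear rates follow from Bregman gradient dominance [5] or restricted relative strong convexity [8]. Ahookhosh, Themelis and Patrinos [1] obtained superlinear convergence for suitable search directions, through a second-order analysis for locally smooth and strongly convex kernels.

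The closest work is that of Chen, Han, Lv and Yao [7], who introduced BGPNP for (1). They assume that

> **(H)** $h$ is strongly convex, and $f\in C^2$ is Legendre strongly convex: $D_f\ge lD_h$ for some $l>0$.

Under (H) and relative smoothness they prove convergence to a stationary point $x^*$, with a linear rate if $\|x^*\|_0=s$. Their main result [7, Theorem 5.1] gives a quadratic rate if the restricted Hessians are locally Lipschitz and the descent parameter satisfies $\sigma<l$. They ask whether linear convergence survives without convexity and full support.

Condition (H) makes $D_h(y,x)$ comparable to $\|y-x\|^2$ on bounded sets, so the geometry is still Euclidean up to constants. It excludes $\|x\|_4^4$. It also excludes the kernel used in the experiments of [7],

$$h_\beta(x)=\tfrac12\|x\|^2+\tfrac{2\beta}{3}\|x\|_{3/2}^{3/2},\qquad \beta>0 .$$

We ask whether a quadratic rate is possible when the geometry is not Euclidean. The contributions are as follows.

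1. SGPNP converges Q-quadratically under Bregman gradient dominance at one accumulation point (Theorem 5.1). The hypotheses are strictly weaker than those of [7, Theorem 5.1]. They involve no convexity of $f$, no strong convexity of $h$, no Euclidean error bound and no bound on $\sigma$. The objective need not be analytic or semialgebraic. To our knowledge, the result is new even when $s=n$ and $f$ is Legendre strongly convex.
2. Under the same dominance condition, the unmodified BGPNP converges linearly (Theorem 4.1). For kernels comparable to the Euclidean one and small $\sigma$, its quadratic rate needs only nonsingular restricted Hessians in place of convexity (Theorem 5.2).
3. The Newton step has to be modified to obtain the first result (Example 6.1). Without the stratification assumption on the kernel, no deterministic second-order method can guarantee a superlinear rate (Theorem 6.1).

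Several ingredients come from elsewhere. Identification by a residual goes back to Facchinei, Fischer and Kanzow [11], and is used for supports in [20]. Neighborhoods of strata with dimension-dependent radii appear in the analysis of subgradient sequences [9, 15]. Newton-type steps on manifolds and strata appear in [2, 3], and rank-truncated Newton steps in [22]. What is new is the use of the kernel to supply the strata, and a proof that needs no nondegeneracy of $f$ on the limiting stratum.

Sections 2 and 3 introduce and verify the assumptions. Section 4 presents the method and its linear convergence, and Section 5 proves the quadratic rates. Section 6 contains examples and the lower bound.

## 2. Preliminaries

Let $1\le s\le n$, $S_d=\{x\in\mathbb R^n:\|x\|_0\le d\}$ and $S=S_s$. Write $\mathbb R^n_\Gamma$ for the vectors supported in $\Gamma$, and put

$$\mathcal J(x)=\{\Gamma\supseteq\operatorname{supp}(x):|\Gamma|=s\}.$$

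Every point of $S$ near $x\in S$ lies in $\mathbb R^n_\Gamma$ for some $\Gamma\in\mathcal J(x)$. Balls are closed. We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of the points and iteration indices concerned, and $a\asymp b$ if $a\lesssim b\lesssim a$.

### 2.1 Bregman Distance

For differentiable $g$, let $D_g(y,x)=g(y)-g(x)-\langle\nabla g(x),y-x\rangle$. The following assumption holds throughout.

**Assumption 2.1.** The kernel $h:\mathbb R^n\to\mathbb R$ is differentiable and strictly convex. The function $f\in C^1(\mathbb R^n)$ is bounded below on $S$, and $D_f\le LD_h$ for some $L>0$.

The kernels of [7] are of this kind, since their domains are convex and contain $S$. By strict convexity and compactness, $D_h(\cdot,x)$ is coercive and

$$\inf\{D_h(y,x):x\in B,\ \|y-x\|\ge\varepsilon\}>0\quad\text{for every ball $B$ and }\varepsilon>0. \tag{2}$$

Fix $\sigma>0$ and $0<\alpha\le 1/(L+\sigma)$. For $x\in S$ define

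$$G(x)=\max_{y\in S}\Big\{\langle\nabla f(x),x-y\rangle-\frac1\alpha D_h(y,x)\Big\}\ge0,$$

and let $T(x)$ be the set of maximizers. This is the Bregman sparse gradient projection of [7]. The expression in braces is at most $f(x)-f(y)-\sigma D_h(y,x)$. Hence $T(x)\ne\emptyset$ and

$$f(x)-f(u)\ge G(x)+\sigma D_h(u,x),\qquad u\in T(x). \tag{3}$$

The function $G$ is lower semicontinuous. A point $x^*\in S$ is *stationary* if $G(x^*)=0$, that is, $x^*\in T(x^*)$. In that case $\nabla_\Gamma f(x^*)=0$ for all $\Gamma\in\mathcal J(x^*)$.

### 2.2 Key Definitions

**Definition 2.1.** The function $f$ is *gradient dominated at* $x^*\in S$ if there is $c\in(0,1)$ such that

$$G(x)+\sigma D_h(u,x)\ge c\,\big(f(x)-f(x^*)\big)$$

for all $x\in S$ near $x^*$ and all $u\in T(x)$.

The first term is the Bregman form of the proximal PL quantity of [13], and the second is of the type used in [5]. A lower bound on either one suffices.

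**Definition 2.2.** The kernel $h$ is *admissible* if it has the following two properties.

- **(K1)** For every ball $B$ there is $a\in(0,1]$ such that $aD_h(y,x)\le D_h(x,y)$ for $x,y\in B$.
- **(K2)** There are closed sets $\emptyset=X_{-1}\subseteq X_0\subseteq\dots\subseteq X_s=S$ such that each *stratum* $M_d=X_d\setminus X_{d-1}$ is empty or a $d$-dimensional embedded $C^4$ manifold. Each point of $M_d$ has a neighborhood in $M_d$ on which $D_h(y,x)\asymp\|y-x\|^2$.

Property (K1) says that the symmetry coefficient of [6] is locally positive. Property (K2) requires nothing transverse to a stratum, and no uniformity along it. Neither property involves $f$.

Let $P_d$ be a Euclidean nearest-point map onto $X_d$. On a neighborhood of $M_d$ it is single-valued, takes values in $M_d$ and is $C^3$. Its derivative at $x\in M_d$ is the orthogonal projector onto the tangent space [16]. Set

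$$F_d=f\circ P_d .$$

If $X_d=S_d$ for all $d$, and $x\in M_d$ has support $\Gamma$, then $\nabla F_d(x)$ and $\nabla^2F_d(x)$ are $\nabla_\Gamma f(x)$ and $\nabla^2_{\Gamma\Gamma}f(x)$ padded with zeros.

## 3. Admissible Kernels and Gradient Dominance

We first record consequences of (K1). The link between symmetry and a quasi-triangle inequality is known from Monge–Ampère theory [12]; we give a direct proof.

**Lemma 3.1.** *Let $B$ and $a$ be as in (K1), and let all points below lie in $B$.*

1. *For $t\in[0,1]$, $\;t^{1+1/a}D_h(y,x)\le D_h(x+t(y-x),x)\le t^{1+a}D_h(y,x)$.*
2. *There is $K\ge1$ such that $D_h(z,x)\le K\big(D_h(z,y)+D_h(y,x)\big)$.*
3. *For each $q\in(0,1)$ there is $C$ such that, for all $A$ and $J$, the bounds $D_h(y_{j+1},y_j)\le Aq^j$ for $0\le j<J$ imply $D_h(y_J,y_0)\le CA$.*

*Proof.* Put $x_t=x+t(y-x)$ and $\psi(t)=D_h(x_t,x)$. Then $t\psi'(t)=\psi(t)+D_h(x,x_t)$, which lies between $(1+a)\psi(t)$ and $(1+1/a)\psi(t)$. Integration gives part 1.

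Let $w=(x+z)/2$. The quantity $D_h(x,y)+D_h(z,y)-2D_h(w,y)$ does not depend on $y$. At $y=x$ it is at least $(1-2^{-a})D_h(z,x)$ by part 1. This gives part 2 with $K=1/(a(1-2^{-a}))$.

For part 3, choose $N$ with $Kq^N\le1/2$ and cut the chain into blocks of $N$ steps, the last possibly shorter. By part 2, the Bregman distance across block $i\ge0$ is at most $NK^NAq^{iN}$. Splitting off one block at a time yields

$$D_h(y_J,y_0)\le\sum_{i\ge0}K^{i+1}NK^NAq^{iN}\le2NK^{N+1}A.\qquad\square$$

**Theorem 3.1.** *A kernel satisfying Assumption 2.1 is admissible in each of the following cases.*

**(a)** *$D_h(y,x)\asymp\|y-x\|^2$ on every ball. This holds under (H).*

**(b)** *$h(x)=h_0(x)+\sum_{j=1}^m\|A_jx-b_j\|^{p_j}$, where $h_0$ is convex and real-analytic, $m\ge0$ and $p_j>1$.*

*In case (a), and for $h=\beta_0\|x\|^2+\beta_1\|x\|_p^p$ with $\beta_0\ge0$, $\beta_1>0$ and $p>1$, one may take $X_d=S_d$.*

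*Proof.* Case (a) is immediate. Under (H), $\|y-x\|^2\lesssim D_h(y,x)\le D_f(y,x)/l\lesssim\|y-x\|^2$ on balls. The last kernels in the statement are smooth with positive definite restricted Hessian on each set of fixed support, so $X_d=S_d$ satisfies (K2) for them. It remains to prove (b).

*Property (K1).* It is preserved by sums and affine substitutions, so we treat the summands separately. For $\|\cdot\|^p$ it is known [14, 17]. Indeed, the ratio of the two distances is scale invariant. On $\|x\|+\|y\|=1$ it is positive and continuous off the diagonal, and tends to $1$ at the diagonal.

If $h_0$ is affine on a segment, it is affine on the whole line by analyticity. By convexity it is then affine, with the same slope, on all parallel lines. After factoring out such directions we may assume that $h_0$ is strictly convex.

For $x$ in a ball and $\|w\|=1$, the analytic function $\chi(t)=\langle\nabla^2h_0(x+tw)w,w\rangle\ge0$ is then not identically zero. By compactness there is $N$ with $\max_{i\le N}|\chi^{(i)}(0)|\gtrsim1$, uniformly in $x$ and $w$. For $y=x+\varepsilon w$,

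$$D_{h_0}(y,x)=\varepsilon^2\!\int_0^1(1-t)\chi(\varepsilon t)\,dt,\qquad D_{h_0}(x,y)=\varepsilon^2\!\int_0^1t\,\chi(\varepsilon t)\,dt .$$

For $\varepsilon\le1$, the degree-$N$ Taylor polynomial $Q$ of $t\mapsto\chi(\varepsilon t)$ has coefficient norm $\|Q\|\gtrsim\varepsilon^N$, while the remainder is $O(\varepsilon^{N+1})$. Both $\int_0^1t|Q|$ and $\int_0^1(1-t)|Q|$ are norms on polynomials of degree at most $N$. So both displayed integrals are $\asymp\|Q\|$ for small $\varepsilon$. Compactness handles pairs at distance bounded away from zero.

*Property (K2).* Call a set or map *tame* if its restriction to each ball is definable in the o-minimal structure $\mathbb R_{\rm an,exp}$. We use three standard facts [10]:

- First-order definitions preserve definability.
- Take a definable set of dimension at most $d$ and finitely many definable maps on it. Near each point outside a definable subset of dimension less than $d$, the set is a $d$-dimensional $C^4$ manifold and the maps are $C^4$ on it.
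- A $d$-dimensional definable subset of a definable $d$-manifold has nonempty relative interior.

Put $A_0=I$, $b_0=0$ and $h_j=\|\cdot\|^{p_j}$ for $j\ge1$. The maps $\theta_j(x)=\nabla h_j(A_jx-b_j)$ are tame, and $\nabla h=\sum_jA_j^\top\theta_j$.

Start from $X_s=S$, and suppose that $X_d$ is closed, tame and of dimension at most $d$. Let $M_d$ consist of the points near which $X_d$ is a $d$-dimensional $C^4$ manifold, all $\theta_j$ are $C^4$ on it, and the quadratic form

$$Q_x(\xi)=\sum_j\langle d\theta_j(x)\xi,A_j\xi\rangle$$

is positive definite on tangent vectors. Then $X_{d-1}:=X_d\setminus M_d$ is closed and tame. If $d=0$, the set $X_0$ is locally finite and $X_{-1}=\emptyset$.

Let $d\ge1$ and suppose that $\dim X_{d-1}=d$. By the facts above, $Q_x$ is degenerate on a relatively open smooth piece of $X_d$. Shrink this piece so that the rank of $Q_x$ is constant. Integrating a nonvanishing field of null vectors gives a nonconstant $C^1$ curve $x(t)$ with $Q_{x(t)}(x'(t))=0$. Each summand of $Q_x$ is nonnegative by monotonicity, so each one vanishes along this curve.

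If $j=0$ or $p_j\ge2$, then $h_j$ is $C^2$ with positive semidefinite Hessian. Hence $\frac{d}{dt}\theta_j(x(t))=\nabla^2h_j\,A_jx'=0$. If $p_j<2$, then $h_j$ is strongly convex on bounded sets, so $A_jx'=0$. In both cases $\theta_j$ is constant on the curve. Thus $\nabla h$ is constant on it, contradicting strict convexity. Therefore $\dim X_{d-1}\le d-1$ and the construction continues.

Finally, in a chart of $M_d$, positive definiteness of $Q_x$ gives $\langle\nabla h(y)-\nabla h(x),y-x\rangle\asymp\|y-x\|^2$ locally. The left side equals $D_h(y,x)+D_h(x,y)$, so (K1) completes the proof. $\square$

The next result gives sufficient conditions for gradient dominance.

**Theorem 3.2.** *Let $h$ satisfy (K1), let $x^*$ be stationary, and let $l>0$. Suppose that, for each $\Gamma\in\mathcal J(x^*)$, one of the following conditions holds for all $x\in\mathbb R^n_\Gamma$ near $x^*$ with $f(x)>f(x^*)$.*

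**(a)** *There is $z$, in a fixed bounded subset of $\mathbb R^n_\Gamma$, such that*
$$\langle\nabla f(x),x-z\rangle\ge l\big(f(x)-f(x^*)+D_h(z,x)\big).$$

**(b)** *$\|\nabla_\Gamma f(x)\|^2\ge l\,(f(x)-f(x^*))$, and $D_h(y,x)\le\frac\Lambda2\|y-x\|^2$ for $y\in\mathbb R^n_\Gamma$ near $x^*$, with $\Lambda$ fixed.*

*Then $f$ is gradient dominated at $x^*$.*

*Proof.* In case (a), test the definition of $G$ with $y=x+t(z-x)$, where $t=\min\{1,(\alpha l)^{1/a}\}$. Lemma 3.1(1) gives $G(x)\ge tl\,(f(x)-f(x^*))$. In case (b), test it with $y=x-\frac\alpha\Lambda\nabla_\Gamma f(x)$, padded with zeros. This gives

$$G(x)\ge\frac{\alpha}{2\Lambda}\|\nabla_\Gamma f(x)\|^2, \tag{4}$$

and the claim follows. $\square$

Legendre strong convexity near $x^*$ implies (a) with $z=x^*$, after decreasing $l$ to at most $1$. The PL inequality in (b) holds for every quadratic $f$, and for $f\in C^2$ whenever $\nabla^2_{\Gamma\Gamma}f(x^*)$ is nonsingular.

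## 4. A Stratified Gradient Projection Newton Pursuit Method

We first recall BGPNP [7], without its stopping test. Its step size is a constant $\alpha\le1/(L+\sigma)$, because (3) makes its line-search descent test automatic. It picks $u^k\in T(x^k)$ and $\Gamma_k\in\mathcal J(u^k)$. If $\operatorname{supp}(x^k)=\Gamma_k$ or $\|\nabla f(u^k)\|<\kappa$, where $\kappa>0$ is fixed, it attempts a Newton step from $u^k$ in $\mathbb R^n_{\Gamma_k}$. The resulting point $v^k$ becomes $x^{k+1}$ if

$$f(v^k)\le f(u^k)-\sigma D_h(v^k,u^k). \tag{5}$$

In all other cases $x^{k+1}=u^k$.

For SGPNP, let $h$ be admissible and let $f$ be $C^2$ on each stratum. Fix exponents

$$\tfrac56=\nu_0<\nu_1<\dots<\nu_s<\nu_{s+1}=1 .$$

For a symmetric matrix $H$, form $H^+_\varepsilon$ by inverting the eigenvalues of modulus at least $\varepsilon$ and replacing the others by zero.

**Algorithm 1 (SGPNP).** Choose $x^0\in S$. For $k=0,1,\dots$:

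1. **Bregman gradient projection.** Choose $u^k\in T(x^k)$ and set $r_k=\min\{1,f(x^k)-f(u^k)\}$. If $r_k=0$, stop.
2. **Stratum selection.** Let $d=d_k$ be the least index for which some $y\in X_d$ satisfies $D_h(y,u^k)\le r_k^{\nu_d}$. Choose $m^k\in\arg\min_{y\in X_d}D_h(y,u^k)$.
3. **Newton pursuit.** With $\varepsilon=r_k^{1/4}$, set
$$v^k=P_d\big(m^k-[\nabla^2F_d(m^k)]^+_\varepsilon\nabla F_d(m^k)\big).$$
4. **Acceptance.** If $f(v^k)\le f(x^k)-r_k/2$ and $D_h(v^k,u^k)\le r_k^{\nu_d}$, set $x^{k+1}=v^k$. Otherwise set $x^{k+1}=u^k$.

If the algorithm stops, then $x^k$ is stationary by (3). The index $d=s$ always qualifies in Step 2. Minimality of $d$ and $r_k\le1$ give $m^k\notin X_{d-1}$, so Step 3 is well defined.

For a separable kernel with $X_d=S_d$, Step 2 is a second hard thresholding and costs one sort. Step 3 is then a truncated Newton step on $\operatorname{supp}(m^k)$.

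### 4.1 Convergence Analysis

Define $r_k$ for BGPNP by the same formula.

**Lemma 4.1.** *Let $x^*$ be an accumulation point of an infinite sequence generated by BGPNP or SGPNP, and put $\Delta_k=f(x^k)-f(x^*)$. Then $x^*$ is stationary, $\Delta_k\downarrow0$, and $\Delta_{k+1}\le\Delta_k-r_k/2$. For large $k$,*

$$G(x^k)+\sigma D_h(u^k,x^k)\le r_k\le2\Delta_k,\qquad D_h(x^{k+1},u^k)\lesssim\Delta_k^{5/6}. \tag{6}$$

*Proof.* Both methods satisfy $f(x^{k+1})\le f(x^k)-r_k/2$. By continuity $\Delta_k\downarrow0$, so $r_k\le2\Delta_k\to0$. Hence $r_k=f(x^k)-f(u^k)$ eventually. Now (6) follows from (3) and the acceptance tests. Lower semicontinuity gives $G(x^*)=0$. $\square$

### 4.2 Linear Convergence

**Theorem 4.1 (Linear convergence).** *In the setting of Lemma 4.1, let $h$ satisfy (K1) and let $f$ be gradient dominated at $x^*$ with constant $c$. Then the whole sequence converges R-linearly to $x^*$, and for large $k$,*

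$$r_k\asymp\Delta_k,\qquad \Delta_{k+1}\le(1-c/2)\Delta_k. \tag{7}$$

*Proof.* Let $B$ be a ball of radius $R$ about $x^*$ on which gradient dominance holds. We apply Lemma 3.1 on the concentric ball of radius $3R$. If $k$ is large and $x^k\in B$, then $u^k$ and $x^{k+1}$ lie in this larger ball by (2) and (6). Moreover $r_k\ge c\Delta_k$. So (7) holds at $k$, and $D_h(x^{k+1},x^k)\lesssim\Delta_k^{5/6}$.

Consequently, if $k$ is large and $x^k,\dots,x^j\in B$, Lemma 3.1(3) gives

$$D_h(x^{j+1},x^k)\lesssim\Delta_k^{5/6}, \tag{8}$$

uniformly in $j$. Choose a large $k_0$ with $\|x^{k_0}-x^*\|\le R/2$. By (2), we may assume that (8) with $k=k_0$ forces $\|x^{j+1}-x^{k_0}\|\le R/2$. By induction, all later iterates lie in $B$. This proves (7).

Letting $x^{j+1}\to x^*$ along a subsequence in (8) gives $D_h(x^*,x^k)\lesssim\Delta_k^{5/6}$. Apply Lemma 3.1(1) along the radii of $B$. Together with (2) and (K1), it yields

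$$\|x^k-x^*\|^{1+1/a}\lesssim D_h(x^k,x^*)\lesssim\Delta_k^{5/6}.\qquad\square$$

**Remark 4.1.** Theorems 3.2 and 4.1 answer the question of [7]: linear convergence needs neither convexity nor $\|x^*\|_0=s$. Example 6.3 shows that gradient dominance cannot simply be omitted.

## 5. Locally Quadratic Convergence

The following lemma describes one truncated Newton step. It assumes nothing about the rank or signature of the Hessian.

**Lemma 5.1.** *Let $x^*\in M_d$ be stationary, and suppose that $F=F_d$ has a Lipschitz Hessian near $x^*$. There are $C_0,\varepsilon_0>0$ such that the following statements hold for all $x\in M_d$ near $x^*$.*

1. *$\|\nabla F(x)\|^2\lesssim G(x)$. In particular, $\nabla F(x^*)=0$.*
2. *$f(x)-f(x^*)\lesssim\|\nabla F(x)\|^2+\|x-x^*\|^3$.*
3. *If $C_0\|x-x^*\|<\varepsilon\le\varepsilon_0$, then $v=P_d(x-[\nabla^2F(x)]^+_\varepsilon\nabla F(x))$ lies in $M_d$ and, uniformly in $\varepsilon$,*
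$$\|v-x\|\lesssim\|\nabla F(x)\|\lesssim\|x-x^*\|,\qquad\|\nabla F(v)\|\lesssim\|x-x^*\|^2 .$$

*Proof.* Write $P=P_d$, $g=\nabla F(x)$ and $z=x-x^*$.

(1) The vector $g$ is the tangential component of $\nabla f(x)$. For small $t>0$, the point $y=P(x-tg)\in M_d$ satisfies $y=x-tg+O(t^2\|g\|^2)$. By (K2), testing $G$ with $y$ gives $G(x)\ge(t-Ct^2)\|g\|^2$. Fix a sufficiently small $t$.

(2) Let $H_*=\nabla^2F(x^*)$, and let $\mu$ be the least modulus of its nonzero eigenvalues. Put $\mu=1$ if $H_*=0$. Taylor's formula gives

$$g=H_*z+O(\|z\|^2),\qquad f(x)-f(x^*)=\tfrac12\langle H_*z,z\rangle+O(\|z\|^3).$$

The claim follows from $|\langle H_*z,z\rangle|\le\|H_*z\|^2/\mu$.

(3) Let $C_0$ be a Lipschitz constant of $\nabla^2F$, let $\varepsilon_0=\mu/2$, and put $H=\nabla^2F(x)$. By Weyl's inequality, each eigenvalue of $H$ has modulus at most $C_0\|z\|$ or at least $\mu/2$. Exactly those of the second kind are inverted. Thus $\xi=-H_\varepsilon^+g$ satisfies $\|\xi\|\le2\|g\|/\mu$, and $\|v-x\|\le2\|\xi\|$ because $v$ is a nearest point.

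Let $\Pi$ be the spectral projector for the small eigenvalues. Since $g=Hz+O(\|z\|^2)$ and $\|\Pi H\|\le C_0\|z\|$,

$$\nabla F(x+\xi)=g+H\xi+O(\|\xi\|^2)=\Pi g+O(\|z\|^2)=O(\|z\|^2).$$

The identity $F=F\circ P$ gives $\nabla F(x+\xi)=P'(x+\xi)^\top\nabla F(v)$ and $\nabla F(v)=P'(v)^\top\nabla F(v)$. Near $x^*$ we have $\|P'(x+\xi)-P'(v)\|\le1/2$. Hence $\|\nabla F(v)\|\le2\|\nabla F(x+\xi)\|$. $\square$

We now prove the main result.

**Theorem 5.1 (Quadratic convergence).** *Let $h$ be admissible, and let $x^*\in M_d$ be an accumulation point of an infinite sequence generated by SGPNP. Suppose that $f$ is gradient dominated at $x^*$ and that $F_d$ has a Lipschitz Hessian near $x^*$. Then $x^k\to x^*$, the point $x^*$ is stationary, and there is $C>0$ such that the following statements hold for all large $k$.*

1. *$d_k=d$, the Newton point is accepted, and $x^k\in M_d$. For the sets $X_j=S_j$, this means $\operatorname{supp}(x^k)=\operatorname{supp}(x^*)$.*
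2. *The iterates and the values converge Q-quadratically:*
$$\|x^{k+1}-x^*\|\le C\|x^k-x^*\|^2,\qquad \Delta_{k+1}\le C\Delta_k^2 .$$

*Proof.* Write $M=M_d$, $F=F_d$, $\nu=\nu_d$ and $\nu'=\nu_{d+1}$. All indices below are large. We use (K1) and Lemma 3.1(2) without comment.

By Theorem 4.1, (2) and (6), the points $x^k$, $u^k$ and $m^k$ tend to $x^*$. The closed set $X_{d-1}$ does not contain $x^*$, so $d_k\ge d$. Call $k$ *successful* if $d_k=d$ and $v^k$ is accepted. By (6) and the acceptance test,

$$D_h(x^{k+1},x^k)\lesssim\begin{cases}\Delta_k^{\nu},&k\text{ successful},\\ \Delta_k^{\nu'},&\text{otherwise}.\end{cases} \tag{9}$$

Together with (7) and Lemma 3.1(3), this implies

$$D_h(x^*,x^k)\lesssim\Delta_k^\nu. \tag{10}$$

**Step 1: a criterion for success.** Put $E_k=D_h(x^*,x^k)+\Delta_k$. Then $D_h(x^*,u^k)\lesssim E_k\lesssim\Delta_k^\nu$.

Suppose that $d_k=d$. Since $D_h(m^k,u^k)\le D_h(x^*,u^k)$, property (K2) gives $\|m^k-x^*\|^2\lesssim E_k$. In particular $\|m^k-x^*\|=o(r_k^{1/4})$, so Lemma 5.1 applies. It gives

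$$\|v^k-x^*\|^2\lesssim E_k,\qquad\|\nabla F(v^k)\|\lesssim E_k,\qquad f(v^k)-f(x^*)\lesssim E_k^{3/2}\lesssim\Delta_k^{3\nu/2}. \tag{11}$$

The first acceptance inequality therefore holds. Indeed, if it failed, then $x^{k+1}=u^k$ and so $r_k\le\Delta_k$. This would give $f(v^k)-f(x^*)>\Delta_k-r_k/2\ge\Delta_k/2$, contradicting (11) because $3\nu/2>1$.

We deduce the following criterion.

> $(\ast)$ For each fixed $A$, every sufficiently large $k$ with $D_h(x^*,x^k)\le A\Delta_k^{\nu'}$ is successful.

For such $k$ we have $E_k=o(r_k^\nu)$. Thus $D_h(x^*,u^k)\le r_k^\nu$, which forces $d_k=d$. By (11) and (K2), $D_h(v^k,u^k)\lesssim E_k=o(r_k^\nu)$. So the second acceptance inequality holds as well.

**Step 2: infinitely many indices are successful.** Otherwise (9) and Lemma 3.1(3) would give $D_h(x^*,x^k)\lesssim\Delta_k^{\nu'}$ for all large $k$. This contradicts $(\ast)$.

**Step 3: the iterates stay on $M$.** Suppose that $x^k\in M$, and let $j\ge k$ be the first successful index. Put $\eta=\Delta_k$ if $j=k$, and $\eta=\Delta_k^{\nu'}$ if $j>k$. The constants in this step depend on neither $k$ nor $j$.

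We have $D_h(u^j,x^k)\lesssim\eta$. For $j=k$ this is (6). For $j>k$, apply (6), (9) and Lemma 3.1(3) to the chain $x^k,\dots,x^j,u^j$.

Since $x^k\in X_d$, we get $D_h(m^j,u^j)\le D_h(x^k,u^j)\lesssim\eta$. By (K2),

$$\|m^j-x^k\|^2\lesssim\eta .$$

Lemma 5.1(1) and (6) give $\|\nabla F(x^k)\|^2\lesssim\Delta_k\le\eta$. As $\nabla F$ is Lipschitz, $\|\nabla F(m^j)\|^2\lesssim\eta$. Hence, by Lemma 5.1(3),

$$\|x^{j+1}-m^j\|^2\lesssim\eta .$$

Finally, use (10) at $j+1$ and (11) at $j$. Since $3\nu^2/2\ge25/24>1$,

$$\|x^{j+1}-x^*\|^2\lesssim\Delta_{j+1}^\nu\lesssim\Delta_j^{3\nu^2/2}\le\Delta_k\le\eta .$$

The last three displays yield $\|x^k-x^*\|^2\lesssim\eta$. By (K2), $D_h(x^*,x^k)\lesssim\Delta_k^{\nu'}$, so $k$ is successful by $(\ast)$. Thus $j=k$, $\eta=\Delta_k$ and $x^{k+1}\in M$.

By Step 2 and induction, statement 1 holds and $\|x^k-x^*\|^2\lesssim\Delta_k$ for all large $k$. The reverse bound follows from $\nabla F(x^*)=0$. Therefore

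$$\|x^k-x^*\|^2\asymp\Delta_k\asymp E_k. \tag{12}$$

**Step 4: the quadratic rate.** By (12), Lemma 5.1(2) and (11),

$$\begin{aligned}\|x^{k+1}-x^*\|^2\lesssim\Delta_{k+1}&\lesssim\|\nabla F(x^{k+1})\|^2+\|x^{k+1}-x^*\|^3\\&\lesssim\|x^k-x^*\|^4+\|x^{k+1}-x^*\|^3 .\end{aligned}$$

The cubic term can be absorbed into the left side. This proves the rate for the iterates, and (12) transfers it to the values. $\square$

**Corollary 5.1.** *In each case below, and from every $x^0\in S$, SGPNP either stops at a stationary point or converges Q-quadratically to one.*

**(a)** *The kernel is admissible, and $f$ is coercive and Legendre strongly convex with a locally Lipschitz Hessian.*

**(b)** *$f(x)=\frac12\|Ax-b\|^2+\lambda\|x\|_{3/2}^{3/2}$, $h=h_\beta$ and $X_d=S_d$, where $\lambda,\beta>0$ and $A$ is arbitrary.*

*Proof.* In (b), $D_f\le LD_h$ for $L\ge\max\{\|A\|^2,3\lambda/(2\beta)\}$. Also $D_f\gtrsim D_h$ on balls, because $\|\cdot\|_{3/2}^{3/2}$ is strongly convex there. Moreover, $f$ is coercive and is smooth on each stratum. In both cases, therefore, an infinite sequence has an accumulation point. It is stationary by Lemma 4.1, and Theorems 3.2(a) and 5.1 apply. $\square$

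**Remark 5.1.** By Theorems 3.1(a) and 3.2(a), the hypotheses of [7, Theorem 5.1] imply those of Theorem 5.1. If in addition $\|x^*\|_0=s$, then eventually $m^k=u^k$ and $v^k$ is exactly the Newton point of BGPNP.

For kernels comparable to the Euclidean one, convexity can be removed without changing the algorithm.

**Theorem 5.2.** *Let $h$ be as in Theorem 3.1(a), and let $x^*$ be an accumulation point of BGPNP. Suppose that $D_h(y,x)\le\frac\Lambda2\|y-x\|^2$ near $x^*$. Let $f\in C^2$, and suppose that for each $\Gamma\in\mathcal J(x^*)$ the matrix $\nabla^2_{\Gamma\Gamma}f$ is Lipschitz near $x^*$, with all singular values at least $\mu>0$ at $x^*$. If $\sigma<\alpha\mu^2/\Lambda^2$, then BGPNP converges Q-quadratically to $x^*$.*

*Proof.* By Theorems 3.2(b) and 4.1 and by (6), $x^k,u^k\to x^*$. Hence $\Gamma_k\in\mathcal J(x^*)$ eventually. If $\|x^*\|_0=s$ the supports stabilize, and otherwise $\nabla f(x^*)=0$. In both cases the Newton step is eventually always attempted.

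Put $e_k=\|u^k-x^*\|$. The classical Newton estimate gives $\|v^k-x^*\|\lesssim e_k^2$. Thus $|f(v^k)-f(x^*)|\lesssim e_k^4$ and $D_h(v^k,u^k)\le(\Lambda/2+o(1))e_k^2$.

If $v^k$ were rejected, then $x^{k+1}=u^k$. Since $f(u^{k+1})\ge f(x^*)$, inequalities (3) and (4) would give

$$f(u^k)-f(x^*)\ge G(u^k)\ge\Big(\frac{\alpha\mu^2}{2\Lambda}-o(1)\Big)e_k^2 .$$

For large $k$ this implies (5), a contradiction. So $x^{k+1}=v^k$ eventually. Finally, $\|u^k-x^k\|^2\lesssim\Delta_k\lesssim\|x^k-x^*\|^2$, whence $e_k\lesssim\|x^k-x^*\|$. $\square$

## 6. Examples and a Lower Bound

**Example 6.1 (The Newton step must be modified).** Let $n=s=2$, $h=\frac14\|x\|_4^4$ and $f=h-x_1$. Then $D_f=D_h$ and $x^*=(1,0)$. If $x_2^0>0$, BGPNP has $u_2^k=(1-\alpha)^{1/3}x_2^k$, and any Newton point has $v_2^k=\frac23u_2^k$. Its rate is therefore at best linear. SGPNP is covered by Corollary 5.1(a).

**Example 6.2 (A singular solution set).** Let $n\ge s\ge3$, $h=\frac14\|x\|_4^4$, and

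$$f(x)=\varphi(x)+\tfrac14x_3^4-x_3,\qquad\varphi(x)=\tfrac14(x_1^2-x_2^2)^2 .$$

Then $\nabla^2f\preceq\frac53\nabla^2h$. Near $x^*=(0,0,1,0,\dots,0)$ the function is nonconvex, its minimizers do not form a manifold, and the Euclidean PL inequality fails.

By symmetry assume $|x_1|\ge|x_2|$. Obtain $z$ from $x$ by setting $z_1=\operatorname{sign}(x_1)|x_2|$ and $z_3=1$. The first coordinate contributes at least $2\varphi(x)$ to $\langle\nabla f(x),x-z\rangle$ and at most $6\varphi(x)$ to $D_h(z,x)$. The third contributes $(x_3^3-1)(x_3-1)$ both to this inner product and to $f(x)-f(x^*)+D_h(z,x)$. So Theorem 3.2(a) holds with $l=2/7$, and Theorem 5.1 applies at $x^*$.

**Example 6.3 (Gradient dominance is needed).** Let $n=s=1$, $f(t)=t^2/2$ and $h=h_\beta$. From $t>0$, the gradient step solves $u+\beta\sqrt u=(1-\alpha)t+\beta\sqrt t$. Hence $0<u<t$, and $u/t\to1$ as $t\to0$. The Newton point $0$ violates (5) for small $u$, because $D_h(0,u)=u^2/2+\beta u^{3/2}/3$. From any small $x^0>0$, BGPNP therefore converges sublinearly, although $f$ and $h$ are both strongly convex.

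The last result shows that (K2) cannot be omitted from Theorem 5.1, whichever deterministic second-order method is used.

**Theorem 6.1.** *There are $\delta\in(0,1)$ and a strictly convex $C^2$ kernel $h$ on $\mathbb R$, satisfying (K1), with the following property. For every deterministic method that queries $(f,f',f'')$ at points $t_0,t_1,\dots$, there is an $f$ such that $f''$ is Lipschitz, $\frac12D_h\le D_f\le\frac32D_h$, and the minimizer $z$ of $f$ satisfies*

$$|t_j-z|\ge\delta^{j+1}\qquad\text{for all }j\ge0 .$$

*Proof.* Fix a smooth $\chi$ supported in $[-1,1]$ with $\chi(t)=t$ on $[-\frac12,\frac12]$. Choose $0<\delta\le1/12$ with $48\delta^2\|\chi''\|_\infty\le1$. For signs $e_i=\pm1$, put

$$z_j=2\sum_{i=1}^je_i\delta^i,\qquad z=\lim_jz_j .$$

Let $\mathcal C$ be the Cantor set of all such limits, and let $w=\operatorname{dist}(\cdot,\mathcal C)$. Define $h$ by $h''=w$ and $h(0)=h'(0)=0$. It is strictly convex because $\mathcal C$ has empty interior.

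A point of $\mathcal C$ with first signs $e_1,\dots,e_j$ lies within $3\delta^{j+1}$ of $z_j$. Every other point of $\mathcal C$ is at distance at least $3\delta^j$ from $z_j$. Hence

$$w\ge\delta^j/4\quad\text{on }R_j=\{t:\delta^j/2\le|t-z_j|\le\delta^j\}. \tag{13}$$

The intervals $I_j=[z_j-\delta^j,z_j+\delta^j]$ are nested, and the sets $R_j$ are disjoint.

*Property (K1).* Consider an interval of length $\ell$ in a fixed ball. We claim that its middle third contains a point $t$ with $W:=w(t)\gtrsim\ell$. If $w\ge\ell/12$ at the midpoint, take the midpoint. Otherwise some $z\in\mathcal C$ lies within $\ell/12$ of it. Take the least $j\ge0$ with $2\delta^j\le\ell/12$, and apply (13) at $t=z_j+\delta^j$.

Since $w$ is $1$-Lipschitz, $w\lesssim W$ on the interval, and $w\ge W/2$ within distance $\min\{W/2,\ell/6\}\gtrsim\ell$ of $t$. Both Bregman distances between the endpoints are therefore $\asymp W\ell^2$.

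*The objectives.* For a sign sequence, put $b_j=h'(z_{j+1})-h'(z_j)$. We have $w\le3\delta^{j+1}$ between $z_j$ and $z_{j+1}$, so $|b_j|\le6\delta^{2j+2}$. Define

$$f(t)=h(t)-\sum_{j\ge0}b_j\delta^j\,\chi\Big(\frac{t-z_j}{\delta^j}\Big).$$

The series converges in $C^2$. The second derivative of its $j$-th term is supported in $R_j$, where its modulus is at most $\delta^j/8\le w/2$. The third derivatives are uniformly bounded and have disjoint supports. So $f''$ is Lipschitz and $\frac12w\le f''\le\frac32w$. Since $|z-z_j|\le\delta^j/4$ for all $j$, we also have $f'(z)=h'(z)-\sum_jb_j=0$.

*The choice of signs.* Suppose that $e_1,\dots,e_j$ determine the answers at $t_0,\dots,t_{j-1}$, and hence determine $t_j$. Choose $e_{j+1}$ with $e_{j+1}(t_j-z_j)\le0$. Then $\operatorname{dist}(t_j,I_{j+1})\ge\delta^{j+1}$. All terms of index greater than $j$ vanish near $t_j$, so the answer at $t_j$ depends only on $e_1,\dots,e_{j+1}$. The induction continues, and $z\in I_{j+1}$ gives the bound. $\square$

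## 7. Conclusions

For admissible kernels, Bregman gradient dominance yields a quadratic rate once the Newton step is taken on the strata of the kernel. This removes convexity of the objective and strong convexity of the kernel from the main theorem of [7]. The same condition gives linear convergence of BGPNP at limits of any support size.

The rates are local. SGPNP also requires the strata, which are explicit for separable power kernels but may be costly to compute in general. Our theorems do not cover unregularized least squares with $h_\beta$ at limits of deficient support where gradient dominance fails, as in Example 6.3. Global iteration bounds for SGPNP, and the necessity of (K1), remain open.
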